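# ON DEGENERATE CONSTRAINED MINIMA IN CAPILLARITY

Claude

*Autonomous unpublished manuscript*

**Consider compact capillary surfaces in $\mathbf R^3$, without gravity and with a fixed contact angle in $(0,\pi)$, on the borderline left open by Vogel's test for a constrained minimum. For each $m\ge1$ we construct one whose energy at fixed volume, reduced to its $m$ degenerate directions, takes every Taylor series without terms of degree less than three as the wall is varied, the surface and its nonnegative constrained second variation remaining fixed. A connected example of genus at most $g$ exists exactly when $m\le\mu_g+1$, where $\mu_g$ is the largest Colin de Verdière number of a graph of genus at most $g$. For $g=0,1,2$ this bound is $4,7,8$.**

In the absence of gravity, the free surface $\Sigma$ of a liquid at rest is a critical point of the energy
$$I=\text{free area}-\cos\gamma\cdot\text{wetted area}$$
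at fixed volume $J$. Thus $\Sigma$ has constant mean curvature and meets the wall at the angle $\gamma$. Throughout, $\gamma\in(0,\pi)$ is fixed, and $\Sigma$ is smooth, compact, connected and embedded, with nonempty boundary. A *container* for $\Sigma$ is a bounded smooth domain which $\Sigma$ divides into liquid and gas, and whose wall meets $\Sigma$ along $\partial\Sigma$ at the angle $\gamma$.

Let $A$ be the operator representing $I''+\lambda J''$, where $\lambda$ is the Lagrange multiplier. For smooth functionals on a Hilbert space, Vogel [20] showed that there is a constrained minimum if the spectrum of $A$ is positive, and none if the spectrum has two negative points. If $A$ is invertible with one simple negative eigenvalue, the sign of $\langle\zeta,A\zeta\rangle$ decides, where $A\zeta=\nabla J$. He later proved sufficient conditions of the same kind for capillary surfaces [21]. The test leaves open the cases in which $\langle\zeta,A\zeta\rangle=0$ or $A$ has a kernel. One might hope that capillary problems are special enough for a short list of further conditions to settle these cases. We show that they are not.

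Call $\Sigma$ *stable* if the second variation is nonnegative on the kernel of $J'$, and let the *nullity* $m$ be the dimension of its null space there. Minimality is then decided by a function of $m$ variables, the reduced energy, which is defined below and vanishes to third order. Call a stable $\Sigma$ with $m\ge1$ *universal* if every formal power series in $m$ variables without terms of degree less than three is the Taylor series of the reduced energy in some container giving the same second variation. Our main result is:

> *A universal surface of nullity $m\geq 1$ and genus at most $g$ exists if and only if $m\le\mu_g+1$.*

The examples have $\langle\zeta,A\zeta\rangle=0$, and the "$+1$" is Vogel's vector $\zeta$. Their containers are in general neither convex nor simply connected.

Particular degeneracies have been found before. Beeson and Tromba [1] and Büch [3] found elementary catastrophes in Plateau's problem, and Jost, Li-Jost and Peng [12] studied them for closed minimal surfaces. Concus and Finn [7] shaped walls so as to produce a continuum of equilibria. That $\zeta$ can add one to the nullity is in Tran and Zhou [19]. I know of no earlier realization of arbitrary singularities by capillary surfaces.

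Several ideas below are borrowed. Producing multiple eigenvalues from graphs by transversality is due to Colin de Verdière [5], and Jammes [11] adapted it to the Steklov problem. Realizing jets by algebraically independent eigenfunctions is due to Poláčik [13], who worked with semilinear equations whose nonlinearity may be chosen in the interior. Here the equation and the metric are given, and all nonlinear terms must be controlled from the contact line.

We begin with coordinates. Extend $\Sigma$ a little past its boundary. Let $s$ be arc length on $\partial\Sigma$, let $r$ be signed distance from $\partial\Sigma$ in the extended surface (positive outside), and let $z$ be normal distance from that surface (positive toward the gas). Near $\partial\Sigma$ the wall has the form
$$r=w(s,z),\qquad w=z\cot\gamma+O(z^2).$$
Every smooth $w$ of this form occurs: take the thin solid $|z|<\delta$ bounded by this wall and round its edges.

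Fix a cutoff $\chi(r)$, supported near $0$ and equal to $1$ near $0$. Assign to $(p,z)$ the point at height $z$ above $(s,r+\chi(r)w(s,z))$ when $p=(s,r)\in\Sigma$ is near the boundary, and above $p$ otherwise. Then replace $z$ by the integral $t$ of the Jacobian of this map from $0$ to $z$. Thus $t=z+O(z^2)$ and the volume element is $dp\,dt$.

The surfaces $C^1$-close to $\Sigma$ with boundary on the wall are the graphs $t=u(p)$ with $u$ small in $C^1$. Local minima are meant in this topology. Subtracting the values at $u=0$, we have
$$J(u)=\int_\Sigma u,\qquad I(u)=\int_\Sigma F(p,u,\nabla u)+\int_{\partial\Sigma}F_1(p,u),$$
with $F,F_1$ smooth. The second variation is (see [16])
$$Q(u,v)=I''(0)(u,v)=\int_\Sigma\big(\nabla u\cdot\nabla v-|\mathrm{II}|^2uv\big)+\int_{\partial\Sigma}quv,$$
where $\mathrm{II}$ is the second fundamental form of $\Sigma$, and the smooth function $q$ depends on the curvature of the wall. On $H^1(\Sigma)$ we have $Q(u,v)=\langle u,Av\rangle$, with $A$ a compact perturbation of the identity. Put $L=\Delta+|\mathrm{II}|^2$ and $Q(u)=Q(u,u)$, and let the subscript $n$ denote the outward conormal derivative. For smooth $U>0$, integration by parts gives
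$$Q(U\psi)=\int_\Sigma\big(U^2|\nabla\psi|^2-U(LU)\psi^2\big)+\int_{\partial\Sigma}U(U_n+qU)\psi^2. \tag{1}$$

Suppose that $\Sigma$ is stable, that is, $Q\ge0$ on $Z=\{u\in H^1:\int u=0\}$. The null space $N$ of $Q$ on $Z$ consists of the smooth $\varphi\in Z$ with $L\varphi$ constant and $\varphi_n+q\varphi=0$. Fix a basis $\Phi=(\varphi_1,\dots,\varphi_m)$. Let $Y$ be the $L^2$-orthogonal complement of $N$ in $Z$. Then $Q$ is coercive on $Y$.

Write $I'(u)v=\int_\Sigma\mathcal E(u)v+\int_{\partial\Sigma}\mathcal B(u)v$. By the Lax–Milgram and Schauder theorems, $y\mapsto(-Ly,\,y_n+qy)$ is an isomorphism of $Y\cap C^{2,\alpha}$ onto $\big(C^\alpha/(\mathbf R\oplus N)\big)\times C^{1,\alpha}(\partial\Sigma)$. So for small $x\in\mathbf R^m$ the implicit function theorem gives $u(x)\in x\cdot\Phi+Y$, depending smoothly on $x$, with
$$\mathcal E(u(x))\in\mathbf R\oplus N,\qquad \mathcal B(u(x))=0,\qquad u(x)=x\cdot\Phi+O(|x|^2).$$

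The *reduced energy* is $f(x)=I(u(x))=O(|x|^3)$. The functional $I'(u(x))$ vanishes on $Y$, and $I''(u)$, as a form on $H^1$, depends continuously on $u\in C^1$. Hence for some $c>0$,
$$I(u(x)+y)\ge f(x)+c\|y\|_{H^1}^2 \tag{2}$$
whenever $x$ is small and $y\in Y$ is small in $C^1$. It follows that $\Sigma$ is a (strict) constrained local minimum exactly when $0$ is a (strict) local minimum of $f$.

**Theorem 1.** *Let $\Sigma$ be stable with nullity $m\geq1$. If no nonzero homogeneous polynomial vanishes on $\Phi(\partial\Sigma)$, then $\Sigma$ is universal. If $\Sigma$ is universal, then no nonzero quadratic form vanishes on $\Phi(\partial\Sigma)$.*

*Proof.* Consider two walls with $\tilde w-w=a(s)z^d+O(z^{d+1})$, where $d\ge2$. We claim that, whether or not $\Sigma$ is stable,
$$\tilde I(u)-I(u)=\sin^2\gamma\int_{\partial\Sigma}au^d+O(\|u\|_{C^1}^{d+1}). \tag{3}$$
The Jacobian used to define $t$ involves no derivatives of $w$, so it changes by $O(z^d)$. The two height functions $z=v(p)$ belonging to $u$ therefore differ by $O(\|u\|_{C^1}^{d+1})$ in $C^1$, and we may compare the energies using the same height $v=u+O(u^2)$.

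The two parametrized surfaces are then within $O(\|u\|_{C^1})$ of $\Sigma$ in $C^1$. Up to an error of order $d+1$, they differ by the tangential field $\chi av^d\partial_r$. By the first variation formula, their areas differ by $\int_{\partial\Sigma}av^d$, with an error of the same order.

The area element of the wall is a smooth function of $(s,z,w,w_s,w_z)$, equal to $\sqrt{1+w_z^2}$ when $z=w=w_s=0$. It therefore changes by $d\,a\,z^{d-1}\cos\gamma+O(z^d)$, and the wetted area changes by $\cos\gamma\int_{\partial\Sigma}av^d$ to leading order. This proves (3).

With $d=2$, equation (3) gives $\tilde q-q=2a\sin^2\gamma$. Hence **every smooth $q$ comes from a container**, and two walls give the same $q$ exactly when they agree through order $z^2$.

Now let $d\ge3$. By (2), $\tilde f(x)\le\tilde I(u(x))$ and $f(x)\le I(\tilde u(x))$, so
$$\tilde f(x)-f(x)=\sin^2\gamma\int_{\partial\Sigma}a\,(x\cdot\Phi)^d+O(|x|^{d+1}). \tag{4}$$
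Every linear functional on forms of degree $d$ is $P(\partial/\partial x)$ for some form $P$ of degree $d$, and $P(\partial/\partial x)(x\cdot\Phi)^d=d!\,P(\Phi)$. Thus the integrals in (4) give all forms of degree $d$ exactly when no nonzero $P$ of degree $d$ vanishes on $\Phi(\partial\Sigma)$.

If this holds for every $d$, choose the coefficients of $z^3,z^4,\dots$ in $w$ successively, so as to match the terms of degree $3,4,\dots$ of a given series. Borel's lemma provides a smooth $w$ with these coefficients. By (4) with $a=0$, its reduced energy has the required Taylor series.

Conversely, if $\Sigma$ is universal, then (4) gives all cubic forms. So no nonzero cubic form vanishes on $\Phi(\partial\Sigma)$, and hence no nonzero quadratic form does. $\square$

We recall the Colin de Verdière number (see [10]). Let $G$ be a connected graph on the vertices $1,\dots,n$. Call a quadratic form *local* if it is a linear combination of the $x_i^2$ and of the $x_ix_j$ with $ij$ an edge. Consider the symmetric matrices $M$ such that

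- $M_{ij}<0$ for adjacent $i,j$, and $M_{ij}=0$ for distinct nonadjacent $i,j$;
- $M$ has exactly one negative eigenvalue, counted with multiplicity;
- every quadratic form on $\ker M$ is the restriction of a local form.

The last condition is the strong Arnold property. The largest possible $\dim\ker M$ is $\mu(G)$. We let $\mu_g$ be the maximum of $\mu(G)$ over connected graphs which embed in the closed orientable surface of genus $g$.

We will use the following reduction three times. Let $B$ be a bounded symmetric form on a Hilbert space $N'\oplus Y'$, with $N'$ finite dimensional and $B$ invertible on $Y'$. For $\varphi\in N'$, let $\varphi^*$ be the element of $\varphi+Y'$ which is $B$-orthogonal to $Y'$. The *reduced form* is $B^*(\varphi)=B(\varphi^*)$. It has the same nullity as $B$. If $B^*=0$, then the null space of $B$ is $\{\varphi^*\}$, and $B$ has the same index as its restriction to $Y'$. If $B$ has norm $O(\eta)$ on $N'\times Y'$, then
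$$\varphi^*=\varphi+O(\eta)\|\varphi\|,\qquad B^*=B|_{N'}+O(\eta^2), \tag{5}$$
with constants depending on the norm of the inverse on $Y'$.

**Theorem 2.** *Let $S\subset\mathbf R^3$ be an embedded oriented surface of constant mean curvature, without boundary, and let $G$ be a connected graph which embeds in $S$. Then there are a domain $\Sigma\subset S$ and a container in which $\Sigma$ is universal, with nullity $m=\mu(G)+1$. The operator $A$ has exactly one negative eigenvalue, which is simple, and a kernel of dimension $\mu(G)$. The equation $A\zeta=\nabla J$ has a solution with $\langle\zeta,A\zeta\rangle=0$.*

We divide the proof into four steps. Let $G^+$ be $G$ with a new vertex $0$ joined only to vertex $1$. This graph also embeds in $S$.

**Step 1.** Given positive numbers $\omega_0,\dots,\omega_n$, there is a form
$$\beta(x)=\sum_{e=ij}c_e(x_i-x_j)^2+\sum_ib_ix_i^2,\qquad c_e>0,$$
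with $e$ running over the edges of $G^+$, which has the following properties. It is nonnegative on the hyperplane $\omega\cdot x=0$, with a null space $N_0$ of dimension $m$ there. The local forms of $G^+$ restrict to all quadratic forms on $N_0$. Finally, $\beta(x,\cdot)=-\omega$ for some $x\in N_0$.

*Proof.* These properties survive multiplying each variable by a positive constant, so it is enough to treat one positive vector $\omega$.

Let $M$ attain $\mu(G)$. By the Perron–Frobenius theorem, after scaling $M$ we have $Mv=-v$ for a positive unit vector $v$. Take $0<\kappa<v_1$, write $x=(x_0,x')$, and define
$$\beta(x)=x'\cdot Mx'+\kappa^2(x_0-x_1)^2,\qquad \omega\cdot x=v\cdot x'+\kappa(x_0-x_1).$$
All the $\omega_i$ are positive. The hyperplane $\omega\cdot x=0$ is parametrized by $x'$, and on it $\beta=x'\cdot Mx'+(v\cdot x')^2\ge0$. So $N_0$ is given by $x'=y+tv$, with $y\in\ker M$ and $t\in\mathbf R$.

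On $N_0$ the local form $\kappa^2(x_0-x_1)^2$ equals $t^2$. For diagonal $D$, the local form $x'\cdot DMx'$ equals $-t(y+tv)\cdot Dv$. Since $Dv$ is arbitrary, we obtain all quadratic forms divisible by $t$. The strong Arnold property of $M$ supplies the rest.

Finally, the element of $N_0$ with $x'=v$ has $\kappa(x_0-x_1)=-1$, and so $\beta(x,\cdot)=-\omega$. This concludes Step 1.

**Step 2.** There is a smooth compact connected domain $\Sigma\subset S$, carrying a positive solution $U$ of $LU=0$, for which the following set $\mathcal M$ is not empty. The set $\mathcal M$ consists of the $q\in C^\infty(\partial\Sigma)$ such that

(a) $Q$ is nonnegative on $Z$, with nullity $m$;

(b) the products $\varphi_i\varphi_j$, $i\le j$, are linearly independent on $\partial\Sigma$;

(c) $Q(\varphi,1)\ne0$ for some $\varphi\in N$.

*Proof.* Embed $G^+$ with smooth edges. On a thin enough smooth neighborhood of it, the first Dirichlet eigenvalue of $-L$ is positive. The solution of $LU=0$ with boundary values $1$ is then positive.

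Inside this neighborhood, replace the vertices by disjoint closed smooth discs $D_i$, and the edges by disjoint arcs which leave the discs orthogonally. Apply Step 1 with $\omega_i=\int_{D_i}U$.

In this step only, $(s,r)$ will denote coordinates near an arc $e=ij$. We choose them so that the arc is $r=0$, $0\le s\le1$, the discs $D_i$ and $D_j$ are locally $s\le0$ and $s\ge1$, and $\partial_s\perp\partial_r$ along the arc. After multiplying $r$ by a function of $s$, we have $U^2|\partial_r|/|\partial_s|=c_e/2$ along the arc.

Let $\Sigma$ be the union of the discs and the passages $0\le s\le1$, $|r|\le\rho_\epsilon(s)$. Here $\epsilon\le\rho_\epsilon\le2\epsilon$, $\rho_\epsilon=\epsilon$ on $[\epsilon,1-\epsilon]$, and the passages flare at their ends so that $\partial\Sigma$ is smooth. Constants below do not depend on $\epsilon$.

Let $\sigma_i$ be a fixed smooth probability measure on $\partial D_i$, supported away from the passages. Let $\sigma_e$ be a probability measure on the side $r=\epsilon$ of passage $e$, with a fixed smooth density in $s$ supported in $(\frac13,\frac23)$. With $\alpha$ running over vertices and edges, put
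$$E(\psi)=\frac1\epsilon\int_\Sigma U^2|\nabla\psi|^2,\qquad R_\tau(\psi)=\sum_\alpha\tau_\alpha\int\psi^2d\sigma_\alpha,$$
$$B_\tau(\psi)=E(\psi)+\sum_ib_i\int\psi^2d\sigma_i+R_\tau(\psi).$$
By (1), for each $\tau$ there is a smooth $q$ with $Q(U\psi)=\epsilon B_\tau(\psi)$. The constraint becomes $\int U\psi=0$.

For $x\in\mathbf R^{n+1}$, let $\psi_x$ equal $x_i$ on $D_i$ and be affine in $s$ on each passage. Each $\psi\in H^1(\Sigma)$ is uniquely $\psi_x+h$ with $\int h\,d\sigma_i=0$ for every vertex $i$. We use the Hilbert norm $\|\psi\|^2=|x|^2+E(h)$. Direct computation gives
$$E(\psi_x)=\sum c_e(x_i-x_j)^2+O(\epsilon)|x|^2,\qquad\int U\psi_x=\omega\cdot x+O(\epsilon)|x|.$$

To estimate $h$, suppose $E(h)=1$. Poincaré's inequality gives $\|h\|_{H^1(D_i)}\le C\epsilon^{1/2}$. On a passage, let $\bar h(s)$ be the mean of $h$ over $|r|<\epsilon$. By the Cauchy–Schwarz inequality,
$$\int_0^1\bar h'^2\,ds\le C,\qquad\int_0^1\sup_r|h-\bar h|^2\,ds\le C\epsilon\iint h_r^2\le C\epsilon^2.$$
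The trace embedding $H^1(D_i)\to L^4(\partial D_i)$ and Hölder's inequality give
$$|\bar h(0)|+|\bar h(1)|\le C\epsilon^{-1/4}\epsilon^{1/2}=C\epsilon^{1/4}.$$
Consequently $\int h^2d\sigma_i=O(\epsilon)$, $\int h^2d\sigma_e=O(1)$, and $\int Uh=O(\epsilon^{1/2})$. The coefficients of $\epsilon E$ differ by $O(\epsilon)$ from their values on the arc, and the flares have area $O(\epsilon^2)$. Therefore
$$E(\psi_x,h)=\sum_ec_e(x_j-x_i)\big(\bar h(1)-\bar h(0)\big)+O(\epsilon^{1/2})|x|=O(\epsilon^{1/4})|x|.$$

Collecting these estimates, we have for every $\psi=\psi_x+h$
$$B_\tau(\psi)=\beta(x)+E(h)+R_\tau(\psi)+O(\epsilon^{1/4})\|\psi\|^2, \tag{6}$$
together with $R_\tau(\psi)=O(|\tau|)\|\psi\|^2$ and $\int U\psi=\omega\cdot x+O(\epsilon^{1/2})\|\psi\|$.

The hyperplanes $W=\{\psi:\omega\cdot x=0\}$ and $\{\psi:\int U\psi=0\}$ are both complementary to the constants. Identify the first with the second by adding to each $\psi$ the appropriate constant, which is $O(\epsilon^{1/2})\|\psi\|$. For $|\tau|\le1$, the form so obtained on $W$ still satisfies (6).

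Let $N'=\{\psi_x:x\in N_0\}$, and let $Y'$ be its orthogonal complement in $W$. The form $\beta(x)+E(h)$ vanishes on $N'\times W$ and is coercive on $Y'$, uniformly in $\epsilon$. So for small $\epsilon$ and $\tau$ our form is coercive on $Y'$. By (5), its reduced form is
$$B_\tau^*=T\tau+O(\epsilon^{1/4}+|\tau|^2),\qquad\text{where }(T\tau)(x)=R_\tau(\psi_x),\quad x\in N_0.$$

The forms $\int\psi_x^2d\sigma_\alpha$ do not depend on $\epsilon$, and they span the local forms. By Step 1, we may restrict $\tau$ to a subspace which $T$ maps isomorphically onto the quadratic forms on $N_0$. For small $\epsilon$, the continuous map $\tau\mapsto\tau-T^{-1}B_\tau^*$ sends the ball $|\tau|\le\epsilon^{1/8}$ into itself. Brouwer's theorem gives a $\tau$ in this ball with $B_\tau^*=0$, which is (a).

The null functions are $\psi_x^*=\psi_x+O(\epsilon^{1/8})|x|$, for $x\in N_0$. So for small $\epsilon$ the forms $\int(\psi_x^*)^2d\sigma_\alpha$ still span all quadratic forms on $N_0$. Since the $\sigma_\alpha$ are carried by $\partial\Sigma$, this is (b). For the last vector $x$ of Step 1 we have $B_\tau(\psi_x^*,1)=-\sum\omega_i+O(\epsilon^{1/8})\neq0$, which is (c). This concludes Step 2.

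From now on $\Sigma$ is fixed, and only $q$ varies. By (1), $Q$ is positive definite on functions which vanish on $\partial\Sigma$.

Take $q_0\in\mathcal M$, with its spaces $N$ and $Y$. For $q$ near $q_0$, reduce the corresponding form $Q_q$ on $N\oplus Y$, and write $\varphi_j^q$ for $\varphi_j^*$. These functions depend smoothly on $q$ in $H^1$. Since (b) and (c) are open conditions, $\mathcal M$ is given near $q_0$ by the equation $Q_q^*=0$. Thus $\mathcal M$ is locally closed in $C^\infty(\partial\Sigma)$, and so is a Baire space. By elliptic estimates, the $\varphi_j^q$ depend continuously in $C^\infty$ on $q\in\mathcal M$.

The derivative of $Q_q^*$ at $q_0$ in the direction $a$ is the matrix $\big(\int_{\partial\Sigma}a\varphi_i\varphi_j\big)$. By (b), this derivative is onto. Call $a$ *admissible* if the matrix vanishes. By the implicit function theorem in finite dimensions, every smooth admissible $a$ is the initial velocity of a smooth curve $q_t$ in $\mathcal M$ through $q_0$.

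**Step 3.** For some $q\in\mathcal M$, the Wronskian of $\varphi_1,\dots,\varphi_m$ along $\partial\Sigma$ does not vanish identically.

*Proof.* We use the classical fact that smooth functions whose Wronskian vanishes on an interval are linearly dependent on some subinterval.

Suppose the Wronskian for $q_0$ vanishes identically. Then some nonzero $\varphi\in N$ vanishes on an arc $\Gamma$, and by the boundary condition so does $\varphi_n$. Unique continuation shows that the constant $L\varphi$ is not zero, so we may take $L\varphi=1$.

Since $Q(\varphi)=0$, the function $\varphi$ does not vanish on all of $\partial\Sigma$. Admissibility imposes only finitely many linear conditions, so there is a smooth admissible $a$ with $a\varphi\not\equiv0$. On the corresponding curve, $(q_t-q_0)\varphi\not\equiv0$ for small $t\ne0$.

If the Wronskian for such a $q_t$ vanished on $\Gamma$, there would be a null function $\tilde\varphi$ for $q_t$ with $L\tilde\varphi=1$ and with zero Cauchy data on a subarc of $\Gamma$. By unique continuation, $\tilde\varphi=\varphi$. Subtracting the two boundary conditions would then give $(q_t-q_0)\varphi\equiv0$. This contradiction concludes Step 3.

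**Step 4.** For some $q\in\mathcal M$, no nonzero homogeneous polynomial vanishes on $\Phi(\partial\Sigma)$.

*Proof.* By Step 3 there are a nonempty open set $\mathcal U\subset\mathcal M$ and an open arc $\Gamma$ such that the Wronskian has no zero on $\Gamma$ for any $q\in\mathcal U$. Let $\mathcal U_d$ be the set of $q\in\mathcal U$ for which no nonzero form of degree $d$ vanishes on $\Phi(\Gamma)$. These sets are open, and $\mathcal U_1=\mathcal U$. By Baire's theorem it is enough to prove, by induction on $d$, that they are dense in $\mathcal U$.

Let $d\ge2$, and take a nonempty open subset of $\mathcal U_{d-1}$. In it choose $q_0$ so that the space of forms of degree $d$ vanishing on $\Phi(\Gamma)$ has least dimension. Suppose that this space contains some $P\ne0$.

Along any curve $q_t$ as above, the dimension is constant for small $t$. Hence there are forms $P_t$, smooth in $t$, with $P_0=P$ and $P_t(\Phi^{q_t})=0$ on $\Gamma$. Traces of $H^1$ functions lie in every $L^p$ with $p<\infty$, so we may differentiate this identity at $t=0$.

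For $b\in L^2(\partial\Sigma)$, let $y_b\in Y$ solve $Q(y_b,y)=\int_{\partial\Sigma}by$ for all $y\in Y$, and let $Rb$ be its trace. Differentiating the relation $Q_{q_t}(\varphi_j^{q_t},y)=0$ shows that $\dot\varphi_j=-R(\varphi_ja)$ on $\partial\Sigma$. Therefore
$$\sum_j\partial_jP(\Phi)\,R(\varphi_ja)=\dot P(\Phi)\quad\text{on }\Gamma. \tag{7}$$
The right side lies in a fixed finite dimensional space of smooth functions. By density, the left side lies in this space for every admissible $a\in L^2(\partial\Sigma)$.

Let $\Lambda$ be the Dirichlet-to-Neumann map of $L$, which exists because the Dirichlet problem is uniquely solvable. It is a classical elliptic pseudodifferential operator with principal symbol $|\xi|$ (see [18, Chapter 7]). Let $\Pi$ be a parametrix of $\Lambda+q$, with symbol $\pi(s,\xi)=|\xi|^{-1}+\cdots$.

We have $Ly_b\in\mathbf R\oplus N$ and $(y_b)_n+qy_b=b$. So $(\Lambda+q)Rb-b$ is smooth, and hence so is $Rb-\Pi b$. Every $a\in L^2$ is the sum of an admissible function and a combination of the smooth functions $\varphi_i\varphi_j$. It now follows from (7) that, for any $\theta\in C_c^\infty(\Gamma)$, the operator
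$$a\mapsto\theta\sum_j\partial_jP(\Phi)\,\Pi(\varphi_ja)$$
maps $L^2$ into $C^\infty$. Every homogeneous term of its symbol must therefore vanish.

By the composition formula, that symbol is
$$\theta\sum_{l\ge0}\frac{(-i)^l}{l!}\,k_l(s)\,\partial_\xi^l\pi(s,\xi),\qquad k_l=\nabla P(\Phi)\cdot\frac{d^l\Phi}{ds^l}.$$
Since $q_0\in\mathcal U_{d-1}$, the vector $\nabla P(\Phi)$ is not identically zero on $\Gamma$. Since the Wronskian has no zero there, some $k_l$ is not identically zero on $\Gamma$. Take the least such $l$, and choose $\theta$ with $\theta k_l\not\equiv0$. The term of order $-1-l$ is then a nonzero multiple of $\theta k_l\,\partial_\xi^l|\xi|^{-1}$, which does not vanish. This contradiction concludes Step 4.

Choose a container with the $q$ of Step 4. By Theorem 1, $\Sigma$ is universal.

For $\varphi\in N$ we have $A\varphi=c(\varphi)\nabla J$, and by (c) the linear function $c$ is not zero. Take $\zeta\in N$ with $c(\zeta)=1$. Then $\langle\zeta,A\zeta\rangle=\int\zeta=0$. The kernel of $A$ is orthogonal to $A\zeta=\nabla J$, so it equals $\ker c$ and has dimension $m-1$. Finally, $Q(\zeta+t)=2t|\Sigma|+O(t^2)$ takes negative values, while $Q\ge0$ on the hyperplane $Z$. Thus $A$ has exactly one negative eigenvalue, which is simple. This completes the proof of Theorem 2. $\square$

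**Theorem 3.** *Let $\Sigma$ be stable, with genus $g$ and nullity $m$. If $\Sigma$ is universal, then $m\le\mu_g+1$. Whether or not it is universal, $m\le4$ when $g=0$, and $m\le4g+3$ when $g\ge1$.*

*Proof.* We may assume $m\ge2$. The space $K=\{\varphi\in N:L\varphi=0\}$ has dimension at least $m-1$. Let $U>0$ be the first eigenfunction of $-L$ with the boundary condition $U_n+qU=0$, and let $\lambda_0$ be its eigenvalue. Nonzero elements of $K$ change sign, so $\lambda_0<0$. By stability, $Q$ has index one. Moreover $K=\ker A$: if $k\in\ker A$ had $\int k\ne0$, then $Q$ would be negative on some $U-ck\in Z$.

Suppose first that $\Sigma$ is universal. We pass to a graph by finite elements, as in [6]. By (1),
$$B(\psi):=Q(U\psi)=\int_\Sigma U^2\big(|\nabla\psi|^2+\lambda_0\psi^2\big).$$
Write $H^1=\mathbf R\oplus K'\oplus H_+$, orthogonally for the weight $U^2$, where $K'=K/U$. The summands are $B$-orthogonal, and $B$ is negative on $\mathbf R$, zero on $K'$, and coercive on $H_+$.

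By Theorem 1, the pairwise products of a basis of $K'$ are linearly independent. For $\tau$ in their span, put $B_\tau(\psi)=B(\psi)+\int_\Sigma\tau\psi^2$. The map $T:\tau\mapsto B_\tau|_{K'}$ is an isomorphism onto the quadratic forms on $K'$.

An open collar extension of $\Sigma$ is a noncompact Riemann surface of genus $g$, and every noncompact connected Riemann surface has a holomorphic immersion into $\mathbf C$ [8]. Pull back the equilateral triangulation of $\mathbf C$ of small mesh $\delta$, and keep the triangles which meet the interior of $\Sigma$. Their vertices and edges form a connected graph $G$ of genus at most $g$.

Let $V$ be the space of continuous piecewise affine functions on these triangles, restricted to $\Sigma$. The hat functions form a basis of $V$. In the flat coordinate, the integrand of $B_\tau$ on two adjacent hat functions is $-\frac23U^2\delta^{-2}+O(1)$ on each triangle containing both vertices, and zero elsewhere. So for small $\delta$ and $|\tau|\le1$, the matrix of $B_\tau$ on $V$ has the sign pattern required for $\mu(G)$.

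Extend the elements of $K'$ smoothly and linearly past $\partial\Sigma$, and let $N'\subset V$ consist of their interpolants. The interpolation error is $O(\delta)$ in $H^1$. Hence $V=N'\oplus Y'$, where $Y'=\mathbf R\oplus(V\cap H_+)$. For small $\tau$, the form $B_\tau$ has index one on $Y'$ and is invertible there, uniformly in $\delta$. By (5), its reduced form is $T\tau+O(\delta+|\tau|^2)$.

As in Step 2, Brouwer's theorem makes the reduced form vanish for some $|\tau|\le\delta^{1/2}$. For this $\tau$, the matrix of $B_\tau$ has one negative eigenvalue and a kernel of dimension $\dim K$, and this kernel tends to $K'$ as $\delta\to0$. The forms $\int\tau'\psi^2$ are local, and as $\tau'$ varies they give all quadratic forms on this kernel when $\delta$ is small. Therefore $m-1\le\dim K\le\mu(G)\le\mu_g$.

For the remaining bounds we adapt the nodal arguments of Cheng [4] and Besson [2]. A nonzero $\varphi\in K$ has exactly two nodal domains in the interior of $\Sigma$. Indeed, suppose it had three. A nonzero combination of its restrictions to two of them would lie in $Z$ and have $Q=0$. That combination would belong to $N$ and vanish on the third domain, contrary to unique continuation.

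Fix an interior point $p$ and a conformal coordinate $z$ centered there. If $\varphi$ vanishes to order $k\ge1$ at $p$, its leading term is $\operatorname{Re}(cz^k)$. Let $R_1,\dots,R_{2k}$ be short rays from $p$ on which $cz^k$ is real, in cyclic order. The signs of $\varphi$ on them alternate. Let $\alpha_j$ be a loop which leaves $p$ along $R_j$, continues in the nodal domain of that sign, and returns along $R_{j+2}$.

Loops of opposite parity meet only at $p$. For $1\le j,l\le2k-2$ of opposite parity, the intersection number $\alpha_j\cdot\alpha_l$ is $\pm1$ if $|j-l|=1$, and $0$ otherwise. This square matrix of size $k-1$ is triangular and invertible. Hence the odd loops are independent in the real homology of the closed surface obtained by capping $\partial\Sigma$, and so are the even loops. It follows that $k\le2g+1$. Vanishing at $p$ is one linear condition, and each further order of vanishing is at most two, so $\dim K\le4g+3$. For $g=0$ this gives $m\le4$.

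Suppose that $g\ge1$ and $\dim K=4g+3$. Then, with $k=2g+1$, there is for each real $\theta$ a unique $\varphi_\theta\in K$ with leading term $\operatorname{Re}(e^{-i\theta}z^k)$. Take $R_j$ to have argument $(\theta+j\pi)/k$. The odd loops and the even loops are now both bases of homology. A closed curve in one nodal domain misses the loops of the other sign, and so is homologous to zero.

Thus the class of $\alpha_j$ does not depend on the path chosen, and it is locally constant in $\theta$. Increasing $\theta$ by $2\pi$ restores $\varphi_\theta$ and turns $\alpha_1$ into $\alpha_3$. This contradicts their independence. Therefore $\dim K\le4g+2$ and $m\le4g+3$. $\square$

The main result now follows. Necessity is in Theorem 3. For sufficiency, deleting a vertex lowers $\mu$ by at most one [10], and a single vertex has $\mu=0$. Deleting vertices one at a time, while keeping the graph connected, therefore produces graphs of genus at most $g$ with every value of $\mu$ from $0$ to $\mu_g$. Apply Theorem 2, taking for $S$ a plane if $g=0$, and otherwise an embedded minimal surface of genus $g$ with three ends [9].

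The complete graph on $n$ vertices has $\mu=n-1$, so the map color theorem [15] gives
$$\mu_g+1\ge\left\lfloor\frac{7+\sqrt{1+48g}}2\right\rfloor.$$
In particular every nullity occurs. For $g=0$ and $g=1$ the right side is $4$ and $7$, and by Theorems 2 and 3 equality holds. For $g\ge2$ it is known that $\mu_g\le2g+3$, by [17] and [5, Theorem 7.1]. This gives the value $8$ for $g=2$.

**Note.** Three special cases show what the result means for tests of minimality.

(i) Take $G$ to be a point and $S$ a plane. Then $\Sigma$ is a flat topological disc, $A$ is invertible with one simple negative eigenvalue, and $\langle\zeta,A\zeta\rangle=0$. This is exactly the case omitted from Theorem 2 of [20]. Choose a wall $w$ for which $f$ has zero Taylor series. By (4), for every $k\ge2$ the surface is a strict constrained minimum for the wall $w+z^{2k}$, and is not a constrained minimum for $w-z^{2k}$. No test using a fixed number of derivatives of the wall along the contact line can decide this case.

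(ii) Let $P$ be any polynomial without terms of degree less than three, and realize it as the Taylor series of $f$. If $P$ has a strict local minimum at $0$, then $\Sigma$ is a strict constrained minimum, by the Łojasiewicz inequality. If $P$ has no local minimum at $0$, then $\Sigma$ is not a constrained minimum, by the curve selection lemma. A complete test for stable capillary surfaces must therefore distinguish these two cases for polynomials in any number of variables.

(iii) A germ is finitely determined if some Taylor polynomial fixes it up to a smooth change of variables. Every such germ in $m$ variables which vanishes to third order is, up to a change of variables, the reduced energy of a stable capillary surface. The surface can be taken of genus zero if and only if $m\le4$, and then it can be taken flat. It can be taken of genus at most one if and only if $m\le7$.

## References

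[1] M.J. Beeson and A.J. Tromba, *The cusp catastrophe of Thom in the bifurcation of minimal surfaces*, Manuscripta Math., **46** (1984), 273–308.

[2] G. Besson, *Sur la multiplicité de la première valeur propre des surfaces riemanniennes*, Ann. Inst. Fourier, **30** (1980), 109–128.

[3] J. Büch, *Bifurkation von Minimalflächen und elementare Katastrophen*, Manuscripta Math., **55** (1986), 269–306.

[4] S.-Y. Cheng, *Eigenfunctions and nodal sets*, Comment. Math. Helv., **51** (1976), 43–55.

[5] Y. Colin de Verdière, *Construction de laplaciens dont une partie finie du spectre est donnée*, Ann. Sci. École Norm. Sup., **20** (1987), 599–615.

[6] ———, *Spectres de graphes*, Cours Spécialisés 4, Soc. Math. France, 1998.

[7] P. Concus and R. Finn, *Exotic containers for capillary surfaces*, J. Fluid Mech., **224** (1991), 383–394.

[8] R.C. Gunning and R. Narasimhan, *Immersion of open Riemann surfaces*, Math. Ann., **174** (1967), 103–108.

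[9] D. Hoffman and W.H. Meeks III, *Embedded minimal surfaces of finite topology*, Ann. of Math., **131** (1990), 1–34.

[10] H. van der Holst, L. Lovász and A. Schrijver, *The Colin de Verdière graph parameter*, Bolyai Soc. Math. Stud., **7** (1999), 29–85.

[11] P. Jammes, *Multiplicité du spectre de Steklov sur les surfaces et nombre chromatique*, Pacific J. Math., **282** (2016), 145–171.

[12] J. Jost, X. Li-Jost and X.W. Peng, *Bifurcation of minimal surfaces in Riemannian manifolds*, Trans. Amer. Math. Soc., **347** (1995), 51–62; correction, **349** (1997), 4689–4690.

[13] P. Poláčik, *Realization of any finite jet in a scalar semilinear parabolic equation on the ball in $\mathbf R^3$*, Ann. Scuola Norm. Sup. Pisa, **18** (1991), 83–102.

[14] G. Ringel, *Map Color Theorem*, Springer, 1974.

[15] G. Ringel and J.W.T. Youngs, *Solution of the Heawood map-coloring problem*, Proc. Nat. Acad. Sci. U.S.A., **60** (1968), 438–445; full proof in [14].

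[16] A. Ros and R. Souam, *On stability of capillary surfaces in a ball*, Pacific J. Math., **178** (1997), 345–361.

[17] B. Sévennec, *Multiplicity of the second Schrödinger eigenvalue on closed surfaces*, Math. Ann., **324** (2002), 195–211.

[18] M.E. Taylor, *Partial Differential Equations II*, Springer, 1996.

[19] H. Tran and D. Zhou, *On the Morse index with constraints I: An abstract formulation*, arXiv:2010.05952.

[20] T.I. Vogel, *On constrained extrema*, Pacific J. Math., **176** (1996), 557–561.

[21] ———, *Sufficient conditions for capillary surfaces to be energy minima*, Pacific J. Math., **194** (2000), 469–489.
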